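# A Short Proof of the Characteristic Function Bound for the Central Moment Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Zellinger et al. that bounds the difference of two characteristic functions by the Central Moment Discrepancy (CMD) and an error term. It rests on the observation that the powers of a linear form are already among the test functions that define the CMD. No characteristic function is differentiated and no multivariate Taylor formula is needed. The error term is unchanged, the factor $\sqrt m\,e$ in dimension $m$ improves to $1/2$, and the bound no longer requires compact support. The accompanying statement on weak convergence is derived from the Weierstrass approximation theorem, without analytic continuation or Lévy's continuity theorem.

## 1. Introduction

*Domain adaptation* asks for a classifier that is trained on a *source* distribution and remains accurate on a *target* distribution. Zellinger et al. [9, 10] approach this problem by making the hidden activations of a neural network have similar central moments in both domains. They measure the remaining difference by the CMD.

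The main theoretical result of [10] is its Theorem 3, the Characteristic Function Bound. It shows that a small CMD forces the characteristic functions to be close near the origin, up to a term that involves moments of the next order. This links moment alignment to weak convergence and hence to the target error.

This note contributes the following.

- The bound is proved by integrating one scalar inequality and multiplying out the powers of $\langle t,x\rangle$. The argument gives a constant that is independent of the dimension.
- Weak convergence is deduced from pointwise convergence of the characteristic functions near the origin by means of difference quotients.
- The proof bypasses a derivative estimate in [10] that does not hold for mixed moments.

Section 2 discusses earlier work and Section 3 recalls the claim to be proved. Section 4 states the results and compares the two proofs. Section 5 contains the proofs and Section 6 concludes.

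## 2. Related Work

Three lines of work are relevant.

The first concerns the CMD itself. It was introduced in [9], where convergence in the CMD of infinite order is shown to imply weak convergence by means of moment generating functions. The bound for finite order is due to [10], and further relations to other probability metrics appear in the thesis [8]. The proof in [10] expands the characteristic functions in all $m$ variables. We are not aware of a different proof of this bound. We keep its division into terms of order at most $k$ and a remainder.

The second is the classical theory of moments and characteristic functions [2, 6]. The scalar inequality in Eq. (5) is a textbook fact [2, Section 26]. Recovering moments by difference quotients, and passing from moments to weak convergence by polynomial approximation, are also standard devices.

The third uses moment matching in learning theory [3, 4, 5]. The closest argument is that of Gollakota, Klivans and Kothari [4], who reduce closeness of characteristic functions to closeness of moments by Taylor approximation. Following work of Bazzi, they also control approximate moment matching by the $\ell^1$-norm of polynomial coefficients. Chen et al. [3] give a refinement in terms of moments of one-dimensional projections. These works aim at functions of halfspaces under tail conditions on a reference distribution.

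None of these tools is claimed as new. What is added here is the observation that a single coefficient estimate, Eq. (6), produces both the CMD and the exact error term of [10].

## 3. Problem Description

For $\alpha\in\{0,1,2,\ldots\}^m$ write $|\alpha|=\alpha_1+\dots+\alpha_m$ and $x^\alpha=x_1^{\alpha_1}\cdots x_m^{\alpha_m}$. A distribution $\mathcal D$ on $\mathbb R^m$ has moments $c_\alpha(\mathcal D)=\mathbb E_{\mathcal D}[x^\alpha]$ and characteristic function $\zeta_{\mathcal D}(t)=\mathbb E_{\mathcal D}[e^{i\langle t,x\rangle}]$.

Let $\mathcal P^j$ be the set of real polynomials $\sum_{|\alpha|=j}w_\alpha x^\alpha$ with $\|w\|_2\le1$, and put
$$
d_{\mathcal P^j}(\mathcal D,\mathcal D')=\sup_{p\in\mathcal P^j}\big|\mathbb E_{\mathcal D}[p]-\mathbb E_{\mathcal D'}[p]\big|.
$$
In [10], the CMD of order $k$ is defined as the sum of these distances for $j=1,\dots,k$ with weights $a_j$, where both distributions are first centered if $j\ge2$.

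The theorem concerns distributions with zero mean on the cube $K=[-1/2,1/2]^m$. Centering then has no effect. The weights $a_j=|b-a|^{-j}$, which [10] prescribes for the range $[a,b]$, equal one. For distributions with zero mean the definition therefore reads
$$
\operatorname{cmd}_k(\mathcal D,\mathcal D')=\sum_{j=1}^k d_{\mathcal P^j}(\mathcal D,\mathcal D'). \tag{1}
$$
The error term is
$$
\tau(k,\mathcal D,\mathcal D')=\frac1{(k+1)!}\max_{|\alpha|=k+1}\big(|c_\alpha(\mathcal D)|+|c_\alpha(\mathcal D')|\big). \tag{2}
$$

For distributions $\mathcal D_n,\mathcal D_\infty$ on $K$ with zero mean and for odd $k$, Theorem 3 of [10] asserts that
$$
\sup_{\|t\|_1\le1}|\zeta_{\mathcal D_n}(t)-\zeta_{\mathcal D_\infty}(t)|
\le\sqrt m\,e\,\operatorname{cmd}_k(\mathcal D_n,\mathcal D_\infty)+\tau(k,\mathcal D_n,\mathcal D_\infty). \tag{3}
$$
It is accompanied by the claim that $\mathcal D_n$ converges weakly to $\mathcal D_\infty$ if the left side tends to zero. We prove both statements from the definitions. In particular, the dual representation of the CMD [10, Theorem 2] is not used.

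## 4. Properties of the Central Moment Discrepancy

The first result contains Eq. (3), because $1/2\le\sqrt m\,e$. It is proved in Section 5.1.

**Theorem 1 (Dimension-Free Characteristic Function Bound).** *Let $k$ be odd, and let $\mathcal D,\mathcal D'$ be distributions on $\mathbb R^m$ with zero mean and finite absolute moments of order $k+1$. Then*
$$
\begin{aligned}
\sup_{\|t\|_1\le1}|\zeta_{\mathcal D}(t)-\zeta_{\mathcal D'}(t)|
&\le\sum_{j=1}^k\frac{d_{\mathcal P^j}(\mathcal D,\mathcal D')}{j!}+\tau(k,\mathcal D,\mathcal D')\\
&\le\tfrac12\operatorname{cmd}_k(\mathcal D,\mathcal D')+\tau(k,\mathcal D,\mathcal D').
\end{aligned} \tag{4}
$$

For $k\ge3$ the factor $1/2$ cannot be lowered. To see this, let $m=1$, let $\mathcal D$ be uniform on $\{-\varepsilon,\varepsilon\}$ and let $\mathcal D'$ be the point mass at zero. As $\varepsilon\to0$, the left side is $1-\cos\varepsilon\sim\varepsilon^2/2$, while $\operatorname{cmd}_k\sim\varepsilon^2$ and $\tau=O(\varepsilon^4)$.

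The second result is the claim on weak convergence, with pointwise in place of uniform convergence as its hypothesis. It is proved in Section 5.2.

**Proposition 1 (Weak Convergence).** *Let $\mathcal D_n,\mathcal D_\infty$ be distributions on $K$. If $\zeta_{\mathcal D_n}(t)\to\zeta_{\mathcal D_\infty}(t)$ for every $t$ with $\|t\|_1\le1$, then $\mathcal D_n$ converges weakly to $\mathcal D_\infty$.*

The consequence for the target error is drawn in [10] under the assumption $\tau=0$. This is covered by case (a) below, which is proved in Section 5.3. Here $h$ is a classifier and $g_S,g_T$ are the source and target labeling functions.

**Corollary 1 (Target Error).** *Let $\mathcal D_n,\mathcal D_\infty$ be distributions on $K$ with zero mean. Assume that, as $n\to\infty$, either*

*(a) $\operatorname{cmd}_k(\mathcal D_n,\mathcal D_\infty)+\tau(k,\mathcal D_n,\mathcal D_\infty)\to0$ for some odd $k$, or*

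*(b) $\operatorname{cmd}_k(\mathcal D_n,\mathcal D_\infty)\to0$ for every $k$.*

*Then $\mathcal D_n$ converges weakly to $\mathcal D_\infty$. Moreover, for fixed measurable $h,g_S,g_T:K\to[0,1]$ such that $|h-g_S|$ and $|h-g_T|$ are continuous,*
$$
\mathbb E_{\mathcal D_\infty}|h-g_T|\le\mathbb E_{\mathcal D_n}|h-g_S|+\min\big\{\mathbb E_{\mathcal D_n}|g_S-g_T|,\ \mathbb E_{\mathcal D_\infty}|g_S-g_T|\big\}+o(1).
$$

### 4.1. Comparison with the Original Proof

| Step | Proof in [10] | Proof in Section 5 |
|---|---|---|
| Expansion | Analyticity of $\zeta$, moments as partial derivatives, Taylor's formula in $m$ variables | An inequality for $e^{iy}$ with $y\in\mathbb R$ |
| Orders up to $k$ | A multi-index sum is compared with the dual representation | Each power of $\langle t,x\rangle$ is a test function |
| Remainder | An estimate for every partial derivative of order $k+1$ | The coefficient estimate already used |
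| Weak convergence | Convergence is extended to $\mathbb R^m$ by analyticity, then Lévy's theorem is applied | Difference quotients, then Weierstrass' theorem |

The saving in the remainder also matters for correctness. The proof in [10] bounds the partial derivative $D^\alpha\zeta_{\mathcal D}$ by $c_\alpha(\mathcal D)$ whenever $|\alpha|$ is even. This can fail if $\alpha$ has odd entries. For the uniform distribution on $\{-1/2,1/2\}^2$ and $\alpha=(1,1)$ we have $c_\alpha(\mathcal D)=0$, whereas
$$
D^\alpha\zeta_{\mathcal D}(t)=\tfrac14\sin(t_1/2)\sin(t_2/2)>0\qquad\text{for }0<t_1,t_2\le\tfrac12 .
$$
The valid bound is $\mathbb E_{\mathcal D}|x^\alpha|$, and a further inequality is then needed to return to Eq. (2). In the proof below the remainder is dominated by the polynomial $\langle t,x\rangle^{k+1}/(k+1)!$, so no absolute moments have to be estimated.

## 5. Proof details

### 5.1. Proof of Theorem 1

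For real $y$ let $r_j(y)=e^{iy}-\sum_{0\le l<j}(iy)^l/l!$. Since $|r_0|=1$ and $r_{j+1}(y)=i\int_0^y r_j(s)\,ds$, induction gives
$$
|r_j(y)|\le\frac{|y|^j}{j!}. \tag{5}
$$

Fix $t$ with $\|t\|_1\le1$ and put $y=t_1x_1+\dots+t_mx_m$. Multiplying out $y^j$ gives
$$
y^j=\sum_{|\alpha|=j}w_\alpha x^\alpha\qquad\text{with}\qquad\|w\|_2\le\|w\|_1\le\|t\|_1^j\le1. \tag{6}
$$

Now integrate $e^{iy}=\sum_{j=0}^k(iy)^j/j!+r_{k+1}(y)$ with respect to both distributions and subtract. The constant terms cancel, and $|y|^{k+1}=y^{k+1}$ because $k$ is odd. Hence Eq. (5) yields
$$
|\zeta_{\mathcal D}(t)-\zeta_{\mathcal D'}(t)|
\le\sum_{j=1}^k\frac{\big|\mathbb E_{\mathcal D}[y^j]-\mathbb E_{\mathcal D'}[y^j]\big|}{j!}
+\frac{\mathbb E_{\mathcal D}[y^{k+1}]+\mathbb E_{\mathcal D'}[y^{k+1}]}{(k+1)!}.
$$
The bound $\|w\|_2\le1$ in Eq. (6) says that $y^j\in\mathcal P^j$, so the $j$-th numerator is at most $d_{\mathcal P^j}(\mathcal D,\mathcal D')$. The last numerator equals $\sum_{|\alpha|=k+1}w_\alpha\big(c_\alpha(\mathcal D)+c_\alpha(\mathcal D')\big)$, so the bound $\|w\|_1\le1$ shows that the last fraction is at most $\tau(k,\mathcal D,\mathcal D')$.

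This is the first inequality in Eq. (4). The second holds because $d_{\mathcal P^1}(\mathcal D,\mathcal D')=0$ and $j!\ge2$ for $j\ge2$. ∎

### 5.2. Proof of Proposition 1

We use the Weierstrass approximation theorem: every continuous function $K\to\mathbb C$ is a uniform limit of polynomials in $x_1,\dots,x_m$ with complex coefficients [7, Chapter 7].

Let $V$ be the set of continuous $f:K\to\mathbb C$ with $\mathbb E_{\mathcal D_n}[f]\to\mathbb E_{\mathcal D_\infty}[f]$. This is a linear space. It is closed under uniform limits, since replacing $f$ by $g$ changes each expectation by at most $\|f-g\|_\infty$. By assumption it contains $e^{i\langle t,x\rangle}$ for $\|t\|_1\le1$, and in particular the constants.

For $\alpha\ne0$ and $0<s\le1/|\alpha|$, the function
$$
f_s(x)=\prod_{l=1}^m\Big(\frac{e^{isx_l}-1}{is}\Big)^{\alpha_l}
$$
is a linear combination of functions $e^{i\langle t,x\rangle}$ with $\|t\|_1\le s|\alpha|\le1$. Thus $f_s\in V$. By Eq. (5) with $j=2$, the $l$-th quotient differs from $x_l$ by at most $s/8$ on $K$. Hence $f_s\to x^\alpha$ uniformly as $s\to0$.

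It follows that $V$ contains all polynomials, and therefore all continuous functions on $K$. This is weak convergence. ∎

### 5.3. Proof of Corollary 1

In case (a), Theorem 1 gives the hypothesis of Proposition 1 directly. In case (b), note that $\tau(k,\mathcal D_n,\mathcal D_\infty)\le2^{-k}/(k+1)!$ for distributions on $K$. The same hypothesis follows from Eq. (4) by letting first $n\to\infty$ and then $k\to\infty$ through odd values. This proves weak convergence.

For the error bound we follow the argument of Ben-David et al. [1, Theorem 1] and start from
$$
|h-g_T|\le|h-g_S|+|g_S-g_T|.
$$
Integrating with respect to $\mathcal D_n$ and using $\mathbb E_{\mathcal D_n}|h-g_T|\to\mathbb E_{\mathcal D_\infty}|h-g_T|$ gives the bound with the first entry of the minimum. Integrating with respect to $\mathcal D_\infty$ and using $\mathbb E_{\mathcal D_n}|h-g_S|\to\mathbb E_{\mathcal D_\infty}|h-g_S|$ gives it with the second. ∎

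## 6. Conclusion

The Characteristic Function Bound of [10] follows from a scalar inequality for $e^{iy}$ and the fact that the coefficients of $\langle t,x\rangle^j$ have $\ell^1$-norm at most one when $\|t\|_1\le1$. The resulting estimate has the original error term and the optimal factor $1/2$ in front of the CMD. Like the original theorem, it concerns the CMD with all mixed moments. It makes no claim about the variant with marginal moments only, which is used in most experiments of [10].
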